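\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Cy}[Tm]{Corollary}
\theoremstyle{definition}
\newtheorem{Dn}[Tm]{Definition}
\newtheorem{Rk}[Tm]{Remark}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\C{\mathbb C}
\def\R{\mathfrak R}
\def\z{\zeta}
\def\bA{\mathbf A}
\def\bB{\mathbf B}
\def\bC{\mathbf C}
\def\bD{\mathbf D}
\def\bK{\mathbf K}
\def\bM{\mathbf M}
\def\bff{\mathbf f}

\begin{document}
\title[Observability in the white noise space setting]
{A short proof of the observability theorem in the white noise
space setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alpay, Levanony and Pinhas proved that a state space system whose
matrices have entries in the Kondratiev space, and act by the Wick
product, is observable whenever its mean system is observable. We
prove this theorem by computing a single coefficient of the output,
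with no differentiation, induction, determinant or convergence
argument. We also show that such a system is controllable, in the
usual sense of systems over rings, if and only if its mean system is
controllable.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In \cite{ALP}, continuing the work begun in \cite{AL}, Alpay, Levanony
and Pinhas developed a state space theory for linear systems with random
coefficients. Their central result, \cite[Theorem 5.3]{ALP}, says that
such a system inherits observability from its mean. The aim of this
note is to give a short proof of that result.

We begin with the setting. The systems in question are
\begin{equation}\label{eq:sys}
\begin{split}
x_{n+1}&=A\lozenge x_n+B\lozenge u_n,\\
y_n&=C\lozenge x_n+D\lozenge u_n,\qquad n=0,1,\ldots,
\end{split}
\end{equation}
where all entries lie in the Kondratiev space $S_{-1}$ and $\lozenge$
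is the Wick product. The Hermite transform identifies $S_{-1}$ with a
ring $\R$ of power series in $z=(z_1,z_2,\ldots)$. It turns $A,B,C,D$
into matrices $\bA,\bB,\bC,\bD$ over $\R$, of sizes $N\times N$,
$N\times q$, $p\times N$ and $p\times q$, and the transfer function of
\eqref{eq:sys} has the realization
\begin{equation}\label{eq:real}
\mathscr H(\z)=\bD+\z\bC(I_N-\z\bA)^{-1}\bB.
\end{equation}
The constant terms $\bA(0),\bB(0),\bC(0),\bD(0)$ define an ordinary
system over $\C$, which we call the \emph{mean system}. The theorem
asserts that
\[
(\bC(0),\bA(0))\ \text{is observable}\quad\Longrightarrow\quad
(\bC,\bA)\ \text{is observable}.
\]

The proof in \cite{ALP} differentiates the identity
$\bC(I_N-\z\bA)^{-1}\bff\equiv0$ repeatedly. It eliminates the
coefficients of $\bff$ by induction on the number of variables and on
the order of differentiation, while keeping track of the terms produced
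by Leibniz's rule. Alpay and Salomon carried the theorem over to
V\r{a}ge spaces \cite[Section 8]{AS1} and, after introducing suitable
derivations, to a non-commutative Kondratiev space
\cite[Section 5]{AS2}.

The general theory of systems over commutative rings, for which see
\cite{BBV,So}, provides a shorter route. One truncates the observability
matrix, selects an $N\times N$ minor which is non-zero at $z=0$, and
applies Cramer's rule. It then remains to cancel this minor, and for that
one must prove either that $\R$ has no zero divisors or that a series with
non-zero constant term can be cancelled or inverted.

The proof given here needs none of these steps. If $f_\alpha z^\alpha$ is
a non-zero term of least degree in the initial state $\bff$, then the
coefficient of $z^\alpha$ in the output $\bC\bA^n\bff$ is
$\bC(0)\bA(0)^nf_\alpha$. This is the output of the mean system started at
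$f_\alpha$, so it cannot vanish for every $n$. Looking at terms of least
degree is of course a classical device: it is the standard way to show that
power series over a domain form a domain \cite[Chapter VII, \S1]{ZS}. Our
point is that, applied directly to the vector $\bff$, it is the whole proof.

The note has four further sections. Section \ref{sec:wn} fixes notation.
Section \ref{sec:ring} contains a direct proof of the invertibility
criterion in $\R$, so that no result of \cite{ALP} has to be assumed. The
observability theorem is Theorem \ref{tm:main} in Section \ref{sec:obs};
its proof uses only the product formula \eqref{eq:prod}, and can be read
at once. In Section \ref{sec:con} we deduce the companion theorem on
minimal realizations and correct a remark in \cite{ALP} about
controllability.

\section{A brief review of the Kondratiev space}\label{sec:wn}

We need only definitions, and refer to \cite{HOUZ} for the probabilistic
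background. Let $\ell$ be the set of finitely supported sequences
$\alpha=(\alpha_1,\alpha_2,\ldots)$ of non-negative integers, and put
\[
|\alpha|=\sum_j\alpha_j,\qquad z^\alpha=\prod_jz_j^{\alpha_j},\qquad
(2\N)^\alpha=\prod_j(2j)^{\alpha_j}.
\]
Let $(H_\alpha)_{\alpha\in\ell}$ be the Hermite basis of the white noise
space. Then $S_{-1}$ consists of the formal sums
$f=\sum_\alpha f_\alpha H_\alpha$, with $f_\alpha\in\C$, for which
\begin{equation}\label{eq:norm}
\|f\|_k^2=\sum_{\alpha\in\ell}|f_\alpha|^2(2\N)^{-k\alpha}<\infty
\quad\text{for some }k\in\N.
\end{equation}
The Wick product is determined by
$H_\alpha\lozenge H_\beta=H_{\alpha+\beta}$, and the Hermite transform
replaces $H_\alpha$ by $z^\alpha$. Its image $\R$ is therefore the set of
series $\bff=\sum_\alpha f_\alpha z^\alpha$ satisfying \eqref{eq:norm},
multiplied in the usual way.

We regard a matrix over $\R$ as a series $\bM=\sum_\alpha M_\alpha z^\alpha$
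with complex matrix coefficients, and write $\bM(0)=M_0$. For matrices or
vectors of compatible sizes, the coefficients of a product are the finite sums
\begin{equation}\label{eq:prod}
(\bM\bff)_\alpha=\sum_{\beta+\gamma=\alpha}M_\beta f_\gamma.
\end{equation}
In particular, the constant term of a product is the product of the
constant terms.

\section{The ring $\R$}\label{sec:ring}

The following known result shows that \eqref{eq:real} is defined whenever
$I_N-\z\bA(0)$ is invertible. In \cite[Theorem 3.3]{ALP} it is derived from
the description of the range of the Hermite transform. We follow instead
the idea of \cite[Section 4]{AS1} that a series without constant term has
small norm for large $k$. Using $\ell^1$ norms makes V\r{a}ge's inequality
unnecessary.

\begin{Tm}\label{tm:inv}
The set $\R$ is a commutative ring. A square matrix $\mathbf S$ over $\R$
has an inverse over $\R$ exactly when the complex matrix $\mathbf S(0)$ is
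invertible.
\end{Tm}

\begin{proof}
With the operator norm on the coefficients, put
\[
|\bM|_k=\sum_{\alpha\in\ell}\|M_\alpha\|(2\N)^{-k\alpha}.
\]
For a scalar series we have $\|\bff\|_{2k}\le|\bff|_k$ and, by the
Cauchy--Schwarz inequality, $|\bff|_{k+1}\le c\|\bff\|_{2k}$, where
\[
c^2=\sum_{\alpha\in\ell}(2\N)^{-2\alpha}
=\prod_{j\ge1}\bigl(1-(2j)^{-2}\bigr)^{-1}<\infty.
\]
Both families of norms decrease with $k$. Hence a matrix series $\bM$ has
entries in $\R$ if and only if $|\bM|_k<\infty$ for some $k$. Since
$(2\N)^{\beta+\gamma}=(2\N)^\beta(2\N)^\gamma$, formula \eqref{eq:prod} shows
that $|\cdot|_k$ is submultiplicative. Thus $\R^{m\times m}$ is, for each
$m$, an increasing union of unital Banach algebras. In particular $\R$ is a
ring, and it is commutative by \eqref{eq:prod}.

Suppose that $\mathbf S(0)$ is invertible. Then
$\mathbf T=I-\mathbf S(0)^{-1}\mathbf S$ has no constant term. Since
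$(2\N)^\alpha\ge2$ for $\alpha\ne0$, we have
$|\mathbf T|_{k+1}\le\frac12|\mathbf T|_k$. So $|\mathbf T|_k<1$ for large
$k$, and $\sum_{n\ge0}\mathbf T^n\mathbf S(0)^{-1}$ is the inverse of
$\mathbf S$. The converse follows by taking constant terms.
\end{proof}

\section{Observable pairs}\label{sec:obs}

We use the definition of \cite[Definition 5.1]{ALP}.

\begin{Dn}\label{dn:obs}
Let $R$ be $\C$ or $\R$. A pair
$(C,A)\in R^{p\times N}\times R^{N\times N}$ is \emph{observable} if for
every non-zero $f\in R^N$ there is an $n\ge0$ with $CA^nf\ne0$. A
realization is observable if its pair $(C,A)$ is.
\end{Dn}

\begin{Tm}[{\cite[Theorem 5.3]{ALP}}]\label{tm:main}
Let $\bC\in\R^{p\times N}$ and $\bA\in\R^{N\times N}$. If
$(\bC(0),\bA(0))$ is observable, then so is $(\bC,\bA)$.
\end{Tm}

\begin{proof}
Let $\bff\in\R^N$ be non-zero, and choose $\alpha$ with $f_\alpha\ne0$ and
$|\alpha|$ as small as possible. In \eqref{eq:prod}, a term with
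$\beta\ne0$ has $|\gamma|<|\alpha|$, and so vanishes. Therefore
\begin{equation}\label{eq:key}
(\bM\bff)_\alpha=\bM(0)f_\alpha\qquad\text{for every }\bM\in\R^{p\times N}.
\end{equation}
In particular $(\bC\bA^n\bff)_\alpha=\bC(0)\bA(0)^nf_\alpha$, and by
hypothesis this is non-zero for some $n$.
\end{proof}

In \cite{ALP} the conclusion is also expressed through the resolvent. That
form follows from the same identity.

\begin{Cy}\label{cy:res}
Suppose that $(\bC(0),\bA(0))$ is observable. If $\bff\in\R^N$ and
$\bC(I_N-\z\bA)^{-1}\bff=0$ for all $\z\in\C$ near the origin, then $\bff=0$.
\end{Cy}

\begin{proof}
Otherwise choose $\alpha$ as above and take $\bM=\bC(I_N-\z\bA)^{-1}$ in
\eqref{eq:key}. For small $\z$ this gives, in $\C^p$,
\[
0=\bC(0)(I_N-\z\bA(0))^{-1}f_\alpha
=\sum_{n\ge0}\z^n\bC(0)\bA(0)^nf_\alpha.
\]
Hence $\bC(0)\bA(0)^nf_\alpha=0$ for all $n$, contrary to the hypothesis.
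\end{proof}

\begin{Rk}\label{rk:conv}
As noted in \cite[Remark 5.4]{ALP}, the converse of Theorem \ref{tm:main}
is false: the scalar pair $(z_1,1)$ is observable, and $(0,1)$ is not. The
proof above shows what is missing. Define the \emph{order} of a series, or of
a sequence of series, to be the least degree of a non-zero term occurring in
it, or $\infty$ if there is none. Then $(\bC(0),\bA(0))$ is observable if and
only if the map $\bff\mapsto(\bC\bA^n\bff)_{n\ge0}$ preserves order. Indeed,
this map never lowers order, by \eqref{eq:prod}, and by \eqref{eq:key} it
does not raise order when the mean pair is observable. For the other
direction, take $\bff$ constant.
\end{Rk}

\begin{Rk}
The proof of Theorem \ref{tm:main} uses neither the growth condition
\eqref{eq:norm} nor commutativity. With observability understood as in
Definition \ref{dn:obs}, it applies to every unital $\C$-algebra of formal
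power series in commuting or in free variables, and so to the algebras of
\cite{AS1,AS2}. In the free case $\alpha$ is a word, $|\alpha|$ is its
length, and concatenation replaces the sum $\beta+\gamma$.
\end{Rk}

\section{Controllable pairs and minimal realizations}\label{sec:con}

Two notions of controllability appear in \cite[Section 6]{ALP}. The first is
the usual one for systems over a ring.

\begin{Dn}
Let $R$ be $\C$ or $\R$. A pair $(A,B)\in R^{N\times N}\times R^{N\times q}$
is \emph{controllable} if the matrix
$\begin{pmatrix}B&AB&\cdots&A^{N-1}B\end{pmatrix}$ maps $R^{Nq}$ onto $R^N$.
The realization \eqref{eq:real} is \emph{$\R$-controllable} if $\bff=0$ is
the only $\bff\in\R^{1\times N}$ such that $\bff(I_N-\z\bA)^{-1}\bB=0$ for
all $\z$ near the origin. It is \emph{$\R$-minimal} if it is in addition
observable.
\end{Dn}

Recall that a realization over $\C$ is minimal exactly when it is
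controllable and observable.

\begin{Tm}[{\cite[Theorem 6.6]{ALP}}]
If the mean system is controllable, then \eqref{eq:real} is
$\R$-controllable. If the mean system is minimal, then \eqref{eq:real} is
$\R$-minimal.
\end{Tm}

\begin{proof}
If $(\bA(0),\bB(0))$ is controllable, the transposed complex pair
$(\bB(0)^T,\bA(0)^T)$ is observable. Applying Corollary \ref{cy:res} to
$(\bB^T,\bA^T)$ and transposing gives the first assertion. Together with
Theorem \ref{tm:main}, it gives the second.
\end{proof}

For the usual notion there is an equivalence.

\begin{Tm}\label{tm:con}
A pair $(\bA,\bB)\in\R^{N\times N}\times\R^{N\times q}$ is controllable if
and only if $(\bA(0),\bB(0))$ is controllable.
\end{Tm}

\begin{proof}
Put $\bK=\begin{pmatrix}\bB&\bA\bB&\cdots&\bA^{N-1}\bB\end{pmatrix}$. We must
show that $\bK$ has a right inverse over $\R$ exactly when $\bK(0)$ has one
over $\C$. If $\bK\mathbf X=I_N$, then $\bK(0)\mathbf X(0)=I_N$. Conversely,
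if $\bK(0)X=I_N$ for a complex matrix $X$, then $\bK X$ is invertible by
Theorem \ref{tm:inv}, and $X(\bK X)^{-1}$ is a right inverse of $\bK$.
\end{proof}

\begin{Rk}
By Theorem \ref{tm:inv}, $\R$ is a local ring with residue field $\C$. So
Theorem \ref{tm:con} is an instance of the known principle that
controllability can be tested modulo maximal ideals; see \cite{BBV,So}. We
include it because the arXiv version of \cite{ALP} proves the ``only if''
part (Proposition 6.3) and then states, after Remark 6.4, that the ``if''
part cannot hold, on the ground that observability and controllability are
not dual over $\R$. Duality does fail: the pair $(\bC,\bA)=(z_1,1)$ of
Remark \ref{rk:conv} is observable, while $(\bA^T,\bC^T)$ is not controllable.
What this rules out, however, is the converse of Theorem \ref{tm:main}. It
is consistent with both parts of Theorem \ref{tm:con}.
\end{Rk}

\end{document}
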